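# Uniform Duality and the Dimension of Semi-Definite and Semi-Infinite Constraint Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how small a family of linear matrix inequalities can be if it yields uniform duality and describes a given convex set with finitely many auxiliary variables. The family is only assumed to be σ-compact, and its size is its Hausdorff dimension. We show that every convex body with a $C^2$ boundary of positive curvature has such a description by a compact, zero-dimensional family of scalar inequalities. In contrast, for $n\ge3$ the cone of positive semi-definite $n\times n$ matrices needs dimension exactly $n-r$ when the inequalities have order $r\le n$. The cone of polynomials of degree at most $D$ that are nonnegative on $[0,1]^m$ needs dimension exactly $m$ for every order, provided that $m\ge3$, $D\ge6$ or $m\ge4$, $D\ge4$. In these cases, it can be modelled by a uniformly dual semi-definite and semi-infinite program with one real parameter and $\alpha$-Hölder data if and only if $\alpha\le1/m$.

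**Keywords:** Uniform duality, semi-definite program, semi-infinite program, extended formulation, Hausdorff dimension.

## 1 Introduction

We write $S^n$ for the real symmetric matrices of order $n$, $S^n_+$ for the positive semi-definite ones, and $A\bullet X=\operatorname{tr}AX$. Li, Yang and Teo [13] studied the problem

$$\text{(SDSIP)}\qquad \inf\ C\bullet X\quad\text{s.t.}\quad A(t)\bullet X\ge b(t),\ \ t\in B,\qquad X\succeq0,$$

where $B\subset\mathbb R$ is compact. Placing $X$ and $A(t)\bullet X-b(t)$ on the diagonal of one matrix gives its constraints the form

$$A_t(z)\succeq0,\qquad t\in B,\tag{1}$$

with affine maps $A_t:\mathbb R^N\to S^r$. A consistent system (1) *yields uniform duality* if the Lagrangian dual attains the primal value for every linear objective that is bounded below. Our subject is the number of constraints that such a system needs in order to project onto a given convex set.

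**Example 1.1** Let $P_{m,D}$ be the cone of polynomials $f$ of degree at most $D$ with $f(y)\ge0$ for all $y\in[0,1]^m$. This description has $m$ parameters. A Peano curve turns it into one with $B=[0,1]$ and continuous data. So the meaningful count is the Hausdorff dimension of $\{A_t\mid t\in B\}$, which is still $m$.

**Example 1.2** Let $1\le r\le n$. A matrix lies in $S^n_+$ if and only if its compression to $\mathbb R^{r-1}\oplus\mathbb Rt$ is positive semi-definite for every unit vector $t\in\mathbb R^{n-r+1}$. This system has order $r$ and dimension $n-r$.

**Example 1.3** A smooth convex body in $\mathbb R^m$ is cut out by its supporting half-spaces, a family of dimension $m-1$.

All three systems yield uniform duality. Can auxiliary variables lower their dimensions? The question is a convex analogue of Hilbert's thirteenth problem. Kolmogorov's superposition theorem [10] suggests that the answer for continuous data may differ from the answer for algebraic data.

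Uniform duality goes back to Duffin, Jeroslow and Karlovitz [3]. For (SDSIP), it was related in [13] to the closedness of a cone and derived from compactness and a Slater condition. The power of auxiliary variables has mainly been studied for finite systems. Fawzi [4], for $n=3$, and Averkov [1], in general, proved that finitely many inequalities of order less than $n$ cannot represent $S^n_+$. Saunderson [18] extended this to finite products of cones with short chains of faces. Scheiderer [19] proved that, outside Hilbert's cases, no finite system of any order represents the cone of nonnegative forms. Further examples appear in [2] and [5], and size bounds by semialgebraic dimension counting in [12]. These arguments use short chains of faces or semialgebraicity. A system (1) with continuous data need have neither property.

We determine the least dimension in the three examples as follows.

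- For a convex body with $C^2$ boundary of positive curvature it is **zero**, even with scalar inequalities (Corollary 3.1).
- For $S^n_+$ with $n\ge3$ and order $r\le n$ it is $n-r$. For $n=2$ and $r=1$ this formula fails, and the value is zero (Theorem 5.1).
- For $P_{m,D}$ with $m\ge3$, $D\ge6$ or $m\ge4$, $D\ge4$ it is $m$, whatever the order (Theorem 5.2).

The lower bounds hold for all σ-compact systems that yield uniform duality. In their ranges, they sharpen the conclusion "not finite" of [1], [4] and [19] to the exact dimension. Their main ingredient is a regularity result that places arbitrary dual solutions inside smooth vector bundles.

Section 2 defines lifts and their dimension. Section 3 constructs the zero-dimensional lifts. Section 4 contains the regularity argument, and Section 5 applies it to the two cones.

## 2 Uniformly Dual Lifts

Let $\mathrm{Aff}$ be the space of affine functions on $\mathbb R^N$, with a Euclidean norm. A *system of order $r$* is a set $\mathcal A$ of affine maps $\mathbb R^N\to S^r$. It lies in a finite-dimensional space, so it has a Hausdorff dimension $\dim_H\mathcal A$. Its feasible set is

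$$\mathcal F=\{z\mid A(z)\succeq0\text{ for all }A\in\mathcal A\}.$$

For $c\in\mathrm{Aff}$, the Lagrangian dual of $\inf_{\mathcal F}c$ is

$$\sup\ \lambda\quad\text{s.t.}\quad c-\lambda=\sum_{A\in\mathcal A}Y(A)\bullet A,\qquad Y(A)\succeq0,$$

where only finitely many $Y(A)$ are nonzero. For (SDSIP) this is the dual of [13]. Splitting the multipliers into matrices of rank one gives the following form of the definition.

**Definition 2.1** *A system with $\mathcal F\neq\emptyset$ yields uniform duality if every $c\in\mathrm{Aff}$ that is nonnegative on $\mathcal F$ can be written as*

$$c=\lambda+\sum_{j=1}^Jb_j^TA_jb_j,\qquad\lambda\ge0,\quad A_j\in\mathcal A,\quad b_j\in\mathbb R^r.\tag{2}$$

By Carathéodory's theorem we may always take $J=N+1$.

**Definition 2.2** *A lift of a convex set $C$ is a σ-compact system that yields uniform duality, together with an affine map $\pi$ such that $\pi(\mathcal F)=C$. The index dimension $\operatorname{idim}_r(C)$ is the infimum of $\dim_H\mathcal A$ over all lifts of order $r$, in any number of variables.*

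A system (1) with continuous data on a compact index set is compact. The next lemma is the matrix form of a classical criterion; compare [13, Corollary 5.1].

**Lemma 2.1** *Let $\mathcal A$ be compact, and let $\bar z$ be a Slater point, that is, $A(\bar z)\succ0$ for all $A\in\mathcal A$. Then $\mathcal A$ yields uniform duality.*

*Proof.* The set $\{b^TAb\mid A\in\mathcal A,\ |b|=1\}\cup\{1\}$ is compact, and its members are positive at $\bar z$. Hence it generates a closed convex cone. By the Farkas lemma for semi-infinite systems [6], the closure of this cone consists of all affine functions that are nonnegative on $\mathcal F$. □

**Remark 2.1** Without uniform duality the question is empty. Every closed convex set is defined by a sequence of linear inequalities, and these can be scaled so as to tend to zero.

## 3 Smooth Convex Sets

In this section $\varphi:\mathbb R^m\to\mathbb R$ is strongly convex with a Lipschitz gradient, and $\Omega$ is a closed cube. For a differentiable function $g$, put

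$$g_y(x)=g(y)+\nabla g(y)\cdot(x-y),\qquad Tg(x,y)=g(x)-g_y(x).$$

Thus $T\varphi(x,y)\ge a|x-y|^2$ for some $a>0$.

We shall write each tangent $\varphi_y$ as the mean of two affine functions of more variables. The two resulting families will be made nearly finite in turn, on finer and finer grids. The use of grids recalls [10], and the use of fine corrections in orthogonal directions recalls Nash [15].

A *state* consists of a subdivision of $\Omega$ into congruent closed cubes $I$, a compactly supported map $w:\mathbb R^m\to\mathbb R^N$ with Lipschitz derivative, vectors $q_I\in\mathbb R^N$, and a number $\kappa\in(-1,1)$, such that:

(a) $q_I\cdot w-\kappa\varphi$ is affine on a neighborhood of $I$;

(b) for some $\mu>0$, we have $|T(q_I\cdot w)(x,y)|\le(1-\mu)T\varphi(x,y)$ for all $I$, $y\in I$ and $x\in\Omega$.

For $y\in I$, define affine functions on $\mathbb R^m\times\mathbb R^N$ by

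$$e^\pm_{I,y}(x,v)=\varphi_y(x)\pm\big[q_I\cdot v-(q_I\cdot w)_y(x)\big].$$

By (b),

$$e^\pm_{I,y}(x,w(x))\le\varphi(x)\ \ (x\in\Omega),\qquad\tfrac12\big(e^+_{I,y}+e^-_{I,y}\big)=\varphi_y.\tag{3}$$

By (a),

$$e^\pm_{I,y}-(1\mp\kappa)\varphi_y\quad\text{does not depend on }y\in I.\tag{4}$$

**Lemma 3.1** *There is an $N$, depending only on $\varphi$, with the following property. Given a state and $\rho>0$, there are a finer subdivision into cubes $K$ and a map $\tilde w$ with $|\tilde w-w|\le\rho$ such that, for every $\lambda$ with $|\lambda|<1-|\kappa|$, suitable vectors $q_K$ complete these data to a state with number $\kappa+\lambda$. Moreover, $\|e^\pm_{K,y}-e^\pm_{I,y}\|\le\rho$ whenever $y\in K\subset I$.*

*Proof.* We use constants $R\ge2$ and $R'\ge4R$ that depend only on $\varphi$ and are fixed below. Given the state, we choose first a large number $M$, and then a small diameter $\delta$ for the new cubes. Let $y_K$ be the center of $K$. Let $\chi_K$ be a smooth function with values in $[0,1]$ that equals $1$ for $|x-y_K|\le R\delta$ and $0$ for $|x-y_K|\ge2R\delta$.

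Choose unit vectors $u_K\in\mathbb R^N$, one after another, so that

- $u_K\perp q_{I'}$ for every old cube $I'$ that meets the old cube containing $K$;
- $u_K\perp u_{K'}$ whenever $0<|y_K-y_{K'}|\le R'\delta$.

The number of conditions on each vector is bounded in terms of $m$ and $R'$. We take $N$ larger than this bound. Put $g^K=u_K\cdot w/M$ and

$$\tilde w=w+M\sum_K\chi_K\Delta_Ku_K,\qquad\Delta_K=T(\varphi-g^K)(\cdot,y_K).$$

Fix $K\subset I$ and $y\in K$. Set $q_K=q_I+\lambda u_K/M$ and $h=u_K\cdot\tilde w/M$, so that $q_K\cdot\tilde w=q_I\cdot\tilde w+\lambda h$. Directly from the definitions,

$$h=g^K_{y_K}+\varphi-\varphi_{y_K}-(1-\chi_K)\Delta_K+\eta,\qquad\eta=\sum_{K'\ne K}(u_K\cdot u_{K'})\chi_{K'}\Delta_{K'}.\tag{5}$$

The function $\eta$ vanishes for $|x-y_K|\le(R'-2R)\delta$. For large $M$ we also have $|\eta|\le c\delta^2$, where $c$ depends only on $\varphi$ and $R$. The last two terms of (5) vanish near $K$. Hence $h-\varphi$ is affine near $K$, and

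$$Th(x,y)=T\varphi(x,y)-(1-\chi_K(x))\Delta_K(x)+\eta(x).\tag{6}$$

We claim that

$$|Th(x,y)|\le T\varphi(x,y).\tag{7}$$

This is clear if $|x-y_K|\le R\delta$. Otherwise $|x-y|\ge(R-1)\delta$, and

$$|T\varphi(x,y_K)-T\varphi(x,y)|\le2\operatorname{Lip}(\nabla\varphi)\,\delta|x-y|.$$

Fix $R$ so that this is at most $\frac14T\varphi(x,y)$. For large $M$, $|Tg^K(x,y_K)|$ is also at most $\frac14T\varphi(x,y)$. Thus $\Delta_K(x)$ lies between $\frac12T\varphi(x,y)$ and $\frac32T\varphi(x,y)$. Now fix $R'$ so large that $|\eta(x)|\le\frac12T\varphi(x,y)$ wherever $\eta(x)\ne0$. At such points $\chi_K(x)=0$. Therefore $0\le(1-\chi_K)\Delta_K-\eta\le2T\varphi(\cdot,y)$, which proves (7).

Next, $|\tilde w-w|=O(M\delta^2)$. By (a) and the first condition on the vectors $u_K$, there is an $r_0>0$, depending only on the old state, such that for small $\delta$

$$q_I\cdot\tilde w=q_I\cdot w=\kappa\varphi+\text{an affine function}$$

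within distance $r_0$ of $I$. So (a) holds for the new data with the number $\kappa+\lambda$.

To check (b), let $x\in\Omega$. If $|x-y|\le r_0$, then (7) gives

$$|T(q_K\cdot\tilde w)(x,y)|\le(|\kappa|+|\lambda|)\,T\varphi(x,y),$$

and $|\kappa|+|\lambda|<1$. If $|x-y|>r_0$, then $\chi_K(x)=0$ for small $\delta$, and (6) gives $Th(x,y)=O(\delta+1/M)$. Hence

$$T(q_K\cdot\tilde w)(x,y)=T(q_I\cdot w)(x,y)+O(1/M+\delta+M\delta^2).$$

The error can be made smaller than $\mu ar_0^2/2$. This proves (b).

Finally,

$$(e^\pm_{K,y}-e^\pm_{I,y})(x,v)=\pm\lambda\big[u_K\cdot v/M-h_y(x)\big],$$

and $h_y=g^K_{y_K}+\varphi_y-\varphi_{y_K}$ has coefficients of size $O(1/M+\delta)$. None of the requirements on $M$ and $\delta$ depends on $\lambda$. □

**Theorem 3.1** *Let $\varphi:\mathbb R^m\to\mathbb R$ be strongly convex with a Lipschitz gradient, and let $\Omega$ be a closed cube. There are an integer $N$ and a compact set $E$ of affine functions on $\mathbb R^m\times\mathbb R^N$ such that $\dim_HE=0$ and*

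$$\varphi(x)=\min_{v\in\mathbb R^N}\ \max_{e\in E}\ e(x,v),\qquad x\in\Omega.$$

*Proof.* Start from $w=0$, $q_I=0$, $\kappa=0$, and apply Lemma 3.1 repeatedly. Let the $i$th state have $n_i\ge2$ cubes, map $w_i$ and number $\kappa_i$. In passing to the next state, use a tolerance $\rho_i\le\min(n_i^{-i},\rho_{i-1}/2)$.

From any $\kappa$ we can reach $0$ in finitely many steps: multiply $1-|\kappa|$ by $3/2$ until $|\kappa|<1/2$, and then take $\lambda=-\kappa$. From $\kappa=0$, one step reaches any number in $(-1,1)$, and this number may be chosen after the subdivision. So we can arrange that $1-\kappa_i\le n_i^{-i}$ for infinitely many $i$, and that $1+\kappa_i\le n_i^{-i}$ for infinitely many $i$.

The maps $w_i$ converge uniformly to a map $w$. The compact sets $E_i^\pm=\{e^\pm_{I,y}\}$ of the $i$th state converge in the Hausdorff metric to compact sets $E^\pm$, and $E^\pm$ is within $2\rho_i$ of $E_i^\pm$. By (4), each of $E^+$ and $E^-$ is covered, for infinitely many $i$, by $n_i$ sets of diameter $O(n_i^{-i})$. Hence $E=E^+\cup E^-$ has Hausdorff dimension zero.

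Let $x\in\Omega$. Passing to the limit in (3) gives $e(x,w(x))\le\varphi(x)$ for all $e\in E$. It also gives two members of $E$ with mean $\varphi_x$, so $\max_{e\in E}e(x,v)\ge\varphi(x)$ for every $v$. □

**Corollary 3.1** *Let $C\subset\mathbb R^m$ be a convex body whose boundary is $C^2$ with positive Gauss curvature. Then $C$ and the cone over $C$ have compact lifts of order one and Hausdorff dimension zero, with Slater points. In particular, $\operatorname{idim}_1(S^2_+)=0$.*

*Proof.* Assume $0\in\operatorname{int}C$, and let $\varphi$ be the square of the gauge of $C$. Away from $0$, its Hessian is continuous, positive definite and homogeneous of degree zero. So Theorem 3.1 applies on a cube $\Omega\supset C$ centered at $0$. The system

$$x\in\Omega,\qquad e(x,v)\le1\quad(e\in E)$$

projects onto $C$ and has a Slater point with $x=0$. Its homogenization projects onto the cone over $C$. Both yield uniform duality by Lemma 2.1. Finally, $S^2_+$ is the cone over a disc. □

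**Remark 3.1** For $m\ge2$, no lift of order one of such a body is countable. Indeed, by (2), each exposed face of $C$ is determined by a finite subset of the system. A semialgebraic set of dimension zero is finite, so the value zero cannot be reached with semialgebraic data.

## 4 Regularity of Dual Solutions

Section 3 shows that irregular systems can do better than algebraic ones. We now show that constraints which are active along lines force regularity. Timorin [21] studied smooth maps that send lines into hyperplanes. Here smoothness must first be proved, by a bootstrap of the kind used for functional equations [8]. "Smooth" means $C^\infty$.

Let $m\ge2$. Parametrize lines in $\mathbb R^m$ by a unit direction $\theta$ and a point of $\theta^\perp$. For a function $k$ on lines, put

$$\|k\|_s^2=\int\|k(\theta,\cdot)\|^2_{H^s(\theta^\perp)}\,d\theta.$$

Let $\mathcal Xh(\ell)=\int_\ell h$ be the X-ray transform. We use two known estimates.

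**(F1)** For every real $s$, $\|\mathcal Xh\|_{s+1/2}\le c\|h\|_{H^s}$ for $h$ supported in a fixed ball [16, Theorem II.5.1]. By duality, the adjoint $\mathcal X^*$, which integrates over the lines through a point, maps functions with $\|k\|_s<\infty$ into $H^{s+1/2}_{\rm loc}$.

**(F2)** Let $\Phi$ be a smooth map of a finite-dimensional space with $\Phi(0)=0$, and let $s\ge0$. Then $\|\Phi(u)\|_{H^s}\le c\|u\|_{H^s}$, where $c$ depends on $u$ only through a bound for $\|u\|_\infty$ [20, Lemma A.9].

Let $Y\subset\mathbb R^m$ be open and let $Y_0$ be a dense $G_\delta$ subset of $Y$. Call a line $\ell$ *good* if $\ell\cap Y_0$ is dense in $\ell\cap Y$.

**Lemma 4.1** *For $y\in Y_0$, let $E(y)$ be the span of the values at $y$ of finitely many continuous maps from $Y_0$ to a Euclidean space. For a good line $\ell$, let $S(\ell)$ be the span of all $E(y)$ with $y\in\ell\cap Y_0$. Let $U_0$ be a nonempty open set of lines that meet $Y$. Then there are an open ball $G\subset Y$, an open set $U\subset U_0$ whose lines cover $G$, and a smooth field of subspaces $W$ on $G$ such that*

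$$E(y)\subset W(y)\quad(y\in G\cap Y_0),\qquad W(y)\subset S(\ell)\quad(\ell\in U\text{ good},\ y\in\ell\cap G).$$

*Proof.* We begin with an observation. Let $Y_1$ be a dense $G_\delta$ subset of an open set $Y'$, and let $y$ be any point. By Baire's theorem, a dense set of vectors $v$ satisfies $y+qv\in Y_1\cup(\mathbb R^m\setminus Y')$ for all rational $q\ne0$. Therefore:

$(*)$ The lines $\ell\ni y$ for which $\ell\cap Y_1$ is dense in $\ell\cap Y'$ are dense among the lines through $y$.

A field of subspaces $V$ is *lower semicontinuous* (lsc) if, whenever $p_i\to p$, every vector of $V(p)$ is a limit of vectors of $V(p_i)$. The dimension of such a field is lower semicontinuous, so it is locally constant on a dense open set. The field is continuous wherever its dimension is locally constant.

*Continuity.* The field $S$ is lsc on good lines. Let $\rho$ be its largest dimension on $U_0$. Choose a nonempty open $U\subset U_0$ on whose good lines $S$ has dimension $\rho$, and hence is continuous. Let $G'$ be the open set of points of $Y$ that lie on a line of $U$. For $y\in G'$, define

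$$W(y)=\bigcap\{S(\ell)\mid\ell\in U\text{ good},\ y\in\ell\}.$$

Both required inclusions hold. By $(*)$, $W^\perp$ is lsc. Hence $W$ is continuous on a dense open set $G''\subset G'$.

For $\ell\in U$, let $S'(\ell)$ be the span of all $W(y)$ with $y\in\ell\cap G''$. This field is lsc, and $S'\subset S$ on good lines. Thus $\dim S'\le\rho$ on $U$, and $S'$ is continuous on the open set $U'$ where equality holds. If $\ell\in U$ and $\ell\cap Y_0\cap G''$ is dense in $\ell\cap G'=\ell\cap Y$, then $\ell$ is good and $S'(\ell)=S(\ell)$. By $(*)$ and the continuity of $S$, we conclude that

$$W(y)=\bigcap\{S'(\ell)\mid\ell\in U',\ y\in\ell\},\qquad y\in G''.\tag{8}$$

*Smoothness.* Let $\Pi(y)$ and $\Sigma(\ell)$ be the orthogonal projections onto $W(y)$ and $S'(\ell)$. Suppose that $\Pi\in H^s_{\rm loc}(G'')$, which is true for $s=0$.

Fix $\ell_0\in U'$. Take a nonnegative $\psi\in C_c^\infty(G'')$ that is positive at finitely many points of $\ell_0$ whose spaces $W$ span $S'(\ell_0)$. The matrix function $K=\mathcal X(\psi\Pi)$ is bounded, continuous and positive semi-definite. Its range is contained in $S'(\ell)$, with equality at $\ell_0$ and hence nearby. Let $\chi\in C_c^\infty(0,\infty)$ equal $1$ near the nonzero eigenvalues of $K(\ell_0)$. Then $\Sigma=\chi(K)$ near $\ell_0$, and $K\mapsto\chi(K)$ is a smooth map of symmetric matrices. Apply (F1), and then (F2) on each $\theta^\perp$. With a partition of unity we get

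$$\|\psi'\Sigma\|_{s+1/2}<\infty\qquad\text{for all }\psi'\in C_c^\infty(U').$$

In the same way, (8) shows that near any point of $G''$

$$I-\Pi=\chi\big(\mathcal X^*(\psi'(I-\Sigma))\big)$$

for suitable $\psi'\ge0$ and $\chi$. So $\Pi\in H^{s+1}_{\rm loc}(G'')$. By induction $\Pi$ is smooth, and we take for $G$ any ball in $G''$. □

**Definition 4.1** *Let $H\ne0$ be a nonnegative form of degree $2d$ in $p\ge2$ variables, and let $Z\subset\mathbb Q^p\setminus\{0\}$ be a finite set of zeros of $H$. The pair $(H,Z)$ is rigid if every form of degree $2d$ that vanishes with its gradient on $Z$ is a multiple of $H$. We write $\nu(Z)$ for the least degree of a nonzero form vanishing on $Z$.*

The next proof starts from the usual passage from a lift to a factorization [7]. The idea of testing with a homogeneous polynomial centered at a generic point comes from Scheiderer [19]; see also [5].

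**Proposition 4.1** *Let $(H,Z)$ be rigid, of degree $2d$ in $p\le m$ variables. Let $C\subset P_{m,D}$ contain all polynomials of degree at most $2d$ that are nonnegative on $\mathbb R^m$. Suppose that $C$ has a lift $\mathcal A$ of order $r$ with $\dim_H\mathcal A<m-k$, where $k\ge0$ is an integer. Then there are $Q\in S^r$ and a smooth curve $b(s)$ in $\mathbb R^r$ such that, as $s\to0$:*

*(i) $b(s)^TQb(s)=cs^{2d}+O(s^{2d+1})$ with $c\ne0$;*

*(ii) $Qb(s)=O(s^{\nu(Z)})$;*

*(iii) if $k\ge r-1$, then $b'(0)$ is a multiple of $b(0)$.*

*Proof.* **Step 1: selection of dual solutions.** For $y\in[0,1]^m$, the function $z\mapsto\pi(z)(y)$ is nonnegative on $\mathcal F$. It has a zero there, since $0\in C$. So it has a representation (2) with $\lambda=0$.

Write $\mathcal A$ as an increasing union of compact sets $\mathcal A_i$. The points $y$ that have a representation with all $A_j\in\mathcal A_i$ and $|b_j|\le i$ form a closed set. By Baire's theorem, one of these sets contains an open ball $Y$. Call the corresponding compact subsystem $\mathcal A'$. The lexicographically least such representation is a Borel function of $y\in Y$. Hence its restriction to some dense $G_\delta$ set $Y_0\subset Y$ is continuous [9, Theorem 8.38]. Thus

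$$\pi(\cdot)(y)=\sum_{j=1}^Je_j(y),\qquad e_j(y)=b_j(y)^TA_j(y)b_j(y)\in\mathrm{Aff},\qquad y\in Y_0.\tag{9}$$

Let $E(y)\subset\mathrm{Aff}$ be spanned by the entries of the vectors $A_j(y)b_j(y)$. It contains every $e_j(y)$. If $z\in\mathcal F$ and $\pi(z)(y)=0$, then all members of $E(y)$ vanish at $z$, because the matrices $A_j(y)(z)$ are positive semi-definite.

**Step 2: two smooth bundles.** Apply Lemma 4.1 to get $G$, $U$ and $W$, and let $\Pi(y)$ be the orthogonal projection onto $W(y)$. Call $(z,\ell)$ a *contact pair* if $z\in\mathcal F$, the line $\ell\in U$ is good, and $\pi(z)$ vanishes on $\ell$. For such a pair, all members of $W(y)$ vanish at $z$ when $y\in\ell\cap G$.

Let in addition $y\in Y_0$, and let $y+h\in Y_0$ tend to $y$. Then

$$0\le e_j(y+h)(z)=\big[(\Pi(y+h)-\Pi(y))e_j(y+h)\big](z)=\sum_ih_i\big[\partial_i\Pi(y)\,e_j(y)\big](z)+o(|h|).$$

Since $Y_0$ is dense, every $\partial_i\Pi(y)\,e_j(y)$ vanishes at $z$.

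Apply Lemma 4.1 again, on $G$, to the span of the vectors $\partial_i\Pi(y)\,e_j(y)$ and to the lines of $U$ that meet $G$. After shrinking $G$ and $U$, we obtain a smooth field $W_1$ that contains these vectors. For every contact pair, the members of $W_1(y)$ vanish at $z$ when $y\in\ell\cap G$. Put

$$W'(y)=\{e\in W(y)\mid\partial_i\Pi(y)\,e\in W_1(y)\text{ for all }i\}.$$

This is the kernel of a smooth bundle map, so it is a smooth bundle after shrinking $G$ again. It contains $e_j(y)$ for $y\in Y_0$. A smooth section $e$ of $W'$ satisfies $\partial_ie=(\partial_i\Pi)e+\Pi\,\partial_ie\in W_1+W$. We have proved:

$(**)$ Let $(z,\ell)$ be a contact pair and $e$ a smooth section of $W$. Then $y\mapsto e(y)(z)$ vanishes on $\ell\cap G$. If $e$ is a section of $W'$, the gradient of this function vanishes there too.

**Step 3: a minimal manifold.** Put $\gamma(y)=(y,A_1(y),b_1(y),\dots,A_J(y),b_J(y))$. Consider all balls $G'\subset G$ and all smooth embedded submanifolds $\mathcal M$ containing $\Gamma=\gamma(G'\cap Y_0)$. Choose a pair with $\dim\mathcal M$ minimal. Shrinking $G'$ preserves minimality.

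If a smooth function on an open part of $\mathcal M$ vanishes on $\Gamma$, then so does its differential. Otherwise its zero set would be a smaller manifold which, by continuity of $\gamma$, contains the graph over a smaller ball. By induction, *such a function is flat at the points of $\Gamma$*, that is, all its derivatives vanish there.

Regard $y$, $A_j$ and $b_j$ as functions on $\mathcal M$. Shrink $G'$ so that the ranks of $dA_j$ and $d(A_j,y)$ are constant on $\Gamma$ for every $j$. Their difference is $k_j=\dim dy(\ker dA_j)$.

**Step 4: $k_j>k$ for every $j$.** Choose $k_j$ coordinates $y^*$ of $y$ so that $\Psi=(A_j,y^*)$ has the same rank as $(A_j,y)$ at some point of $\Gamma$. Near that point, take coordinates $(\alpha,\sigma)$ on $\mathcal M$ in which $\alpha$ consists of as many components of $\Psi$ as this rank. Then $\partial_\sigma y$ vanishes on $\Gamma$, so it is flat there.

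Let $\Gamma'$ be the closure of the part of $\Gamma$ over a small ball. We may assume that it lies in a compact coordinate cube. By continuity, $\partial_\sigma y$ is flat on $\Gamma'$. For every positive integer $l$, Taylor's formula gives

$$|y-y'|\le c_l\big(|\alpha-\alpha'|+|\sigma-\sigma'|^l\big)$$

for any two points of $\Gamma'$. Cover $\Psi(\Gamma')$ by sets of diameter at most $\delta_i\in(0,1]$. For each $i$, cut the $\sigma$-cube into $O(\delta_i^{-\dim\mathcal M/l})$ cubes of side at most $\delta_i^{1/l}$. Each resulting part of $\Gamma'$ has a $y$-image of diameter $O(\delta_i)$. These images cover a ball, so $\sum_i\delta_i^{\,m-\dim\mathcal M/l}$ is bounded below independently of the cover. Letting $l\to\infty$, we obtain

$$m\le\dim_H\Psi(\Gamma')\le\dim_H\big(\mathcal A'\times[0,1]^{k_j}\big)<m-k+k_j.$$

**Step 5: a test polynomial.** Fix $\gamma_0=\gamma(y_0)\in\Gamma$. By Step 4, for each $j$ there is a tangent vector $\xi_j\in\ker dA_j$ at $\gamma_0$ with $h_j=dy(\xi_j)\ne0$. If $k\ge r-1$ and $b_j(y_0)\ne0$, we also require that $db_j(\xi_j)\in\mathbb Rb_j(y_0)$. This imposes only $r-1<k_j$ linear conditions.

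Regard $Z$ as a subset of $\mathbb Q^p\times\{0\}\subset\mathbb Q^m$. For an invertible matrix $L$, define $f$ by $f(y_0+Lx)=H(x_1,\dots,x_p)$. Choose $L$ so that:

- the line $y_0+\mathbb RLu$ lies in $U$ for every $u\in Z$;
- $f(y_0+h_j)\ne0$ for every $j$;
- $y_0+Lx\in Y_0\cup(\mathbb R^m\setminus Y)$ for every nonzero $x\in\mathbb Q^m$.

The first condition holds near any map of rank one that kills no $u\in Z$ and whose range is the direction of a line of $U$ through $y_0$. The other two hold on a residual set. So $L$ exists. Choose $z\in\mathcal F$ with $\pi(z)=f$.

Let $u\in Z$, and let $x$ be a small rational point of $\mathbb Ru\times\mathbb R^{m-p}$. Then $z$ and the line $y_0+L(x+\mathbb Ru)$ form a contact pair. Let $e$ be a smooth section of $W$. By $(**)$ and continuity, $e(y_0+Lx)(z)$ vanishes near $0$ on each of the subspaces $\mathbb Ru\times\mathbb R^{m-p}$. So does each homogeneous term of its Taylor series. Expand such a term in $x_{p+1},\dots,x_m$. The coefficients are forms that vanish on $Z$. Hence

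$$e(y)(z)=O(|y-y_0|^{\nu(Z)}).\tag{10}$$

If $e$ is a section of $W'$, the coefficients vanish with their gradients on $Z$. Those of degree less than $2d$ are zero. Otherwise, multiplying by a power of $x_1$ and by the same power of $x_2$ would contradict rigidity. Hence

$$e(y)(z)=c(e)f(y)+O(|y-y_0|^{2d+1}).\tag{11}$$

Expanding $e$ in a local frame shows that $c(e)$ is a linear function of $e(y_0)$. By (9) and continuity, $y\mapsto\pi(\cdot)(y)$ is a section of $W'$, and it has $c=1$. So the value $c_j$ of this linear function at $e_j(y_0)$ is nonzero for some $j$. Fix such a $j$, and note that $b_j(y_0)\ne0$.

**Step 6: the curve.** Take coordinates $(\alpha,\sigma)$ at $\gamma_0$ in which $\alpha$ consists of $\operatorname{rank}dA_j$ components of $A_j$. Then $\partial_\sigma A_j$ vanishes on $\Gamma$, so it is flat at $\gamma_0$. In these coordinates, follow the straight line through $\gamma_0$ with velocity $\xi_j$. Along it $\alpha$ is constant. Denote the values of $y$, $A_j$, $b_j$ on it by $y(s)$, $A(s)$, $b(s)$. Then $A(s)-A(0)$ is flat at $s=0$. Put $Q=A(0)(z)$.

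By Step 3, the entries of $A(s)b(s)$ lie in $W(y(s))$ up to flat errors, and $b(s)^TA(s)b(s)$ lies in $W'(y(s))$ up to a flat error. Expand them in local frames and evaluate at $z$. Then (10) gives (ii), and (11) gives (i) with $c=c_jf(y_0+h_j)$. The choice of $\xi_j$ gives (iii). □

## 5 The Semi-Definite Cone and Nonnegative Polynomials

Both lower bounds use the following fact about a symmetric matrix $Q$ and a smooth curve $b$:

$$Qb(s)=O(s^{d+1})\quad\Longrightarrow\quad b(s)^TQb(s)=O(s^{2d+2}).\tag{12}$$

Indeed, the hypothesis says that $Q$ kills the Taylor polynomial of $b$ of degree $d$.

**Theorem 5.1** *If $n\ge3$ and $1\le r\le n$, then $\operatorname{idim}_r(S^n_+)=n-r$. In contrast, $\operatorname{idim}_1(S^2_+)=0$.*

*Proof.* The upper bounds come from Example 1.2, Lemma 2.1 and Corollary 3.1. For the lower bound, put $m=n-1\ge2$. Identify $S^n_+$ with the polynomials of degree at most two that are nonnegative on $\mathbb R^m$. The binary form $H=x_1^2$ with $Z=\{(0,1)\}$ is rigid, and $\nu(Z)=1$.

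Suppose that a lift has dimension less than $n-r$. Apply Proposition 4.1 with $k=r-1$. By (ii) and (iii), $Qb(s)=O(s^2)$. Then (12) contradicts (i). □

For the second theorem we use two classical forms, due to Robinson [17] and to Lax and Lax [11].

**Lemma 5.1** *For $(p,2d)=(3,6)$ and for $(p,2d)=(4,4)$ there is a rigid pair with $\nu(Z)>d$.*

*Proof.* *Sextics.* Put $t_i=x_i^2$ and

$$H=\sum_it_i^3-\sum_{i\ne j}t_i^2t_j+3t_1t_2t_3.$$

This form is nonnegative by Schur's inequality. Let $Z$ consist of the points of $\{0,\pm1\}^3$ with at least two nonzero entries. Since $Z$ is invariant under sign changes, we may treat each parity class of forms separately.

A cubic in one class is $cx_1x_2x_3$ or, up to symmetry, $x_1\Lambda(t)$ with $\Lambda$ linear. If it vanishes at $(1,1,1)$, $(1,1,0)$ and $(1,0,1)$, it is zero. So $\nu(Z)>3$.

Let a sextic $x_1x_2\Psi(t)$ be singular on $Z$. Singularity at $(1,1,1)$ makes $\Psi$ a quadratic form in $t_1-t_3$ and $t_2-t_3$. The other points force it to vanish at $t=(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. So $\Psi=0$.

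Finally, let a sextic $\Phi(t)$ be singular on $Z$. Let $a_i$ and $c$ be the coefficients of $t_i^3$ and $t_1t_2t_3$. Then $\Phi(t_1,t_2,0)=(t_1-t_2)^2(a_1t_1+a_2t_2)$, and likewise for the other pairs. It follows that $0=\partial_i\Phi(1,1,1)=c-3a_i$. So $\Phi$ is unique up to a factor.

*Quartics.* Put $x_5=0$ and

$$H=\sum_{i=1}^5\prod_{j\ne i}(x_i-x_j).$$

If the five numbers are listed in decreasing order, the middle term is nonnegative, and so are the sums of the first two and of the last two terms. Thus $H\ge0$. Let $Z$ consist of the points of $\{0,1\}^4$ with two or three entries equal to one.

The hyperplane $x_4=0$ contains four points of $Z$, in general position. The conics through them are $\sum_{i\le3}a_iq_i$ with $a_1+a_2+a_3=0$, where $q_i=x_i(2x_i-x_1-x_2-x_3)$. The other coordinate hyperplanes are symmetric to this one. So if a quadric vanishes on $Z$, any three of its four diagonal coefficients sum to zero. All four then vanish, and hence so does the quadric. Thus $\nu(Z)>2$.

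Let a quartic be singular on $Z$, and let $a_i$ be its coefficient of $x_i^4$. A plane quartic singular at four points in general position is a quadratic form in the conics through them. So the restriction to $x_4=0$ is $\sum M_{ij}q_iq_j$, where $M$ is symmetric with zero row sums and $M_{ii}=a_i$. These conditions determine $M$, and the coefficient of $x_1^3x_3$ is found to be $a_3-a_1-a_2$. The restriction to $x_2=0$ gives $a_3-a_1-a_4$ for the same coefficient. Hence $a_2=a_4$, and by symmetry all $a_i$ are equal.

After subtracting a multiple of $H$, we may assume that all $a_i=0$. The quartic then vanishes on the coordinate hyperplanes, so it equals $cx_1x_2x_3x_4$. Singularity at $(1,1,1,0)$ gives $c=0$. □

**Theorem 5.2** *Suppose that $m\ge3$ and $D\ge6$, or that $m\ge4$ and $D\ge4$. Then*

$$\operatorname{idim}_r(P_{m,D})=m\qquad\text{for every }r\ge1.$$

*For even $D$, the same holds for the cone of polynomials of degree at most $D$ that are nonnegative on $\mathbb R^m$.*

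*Proof.* Example 1.1 and Lemma 2.1 give a lift of order one and dimension $m$. For the second cone, evaluate the homogenized polynomial on the unit sphere of $\mathbb R^{m+1}$ instead. Adding an identity block gives lifts of every order.

Suppose that a lift has dimension less than $m$. Apply Proposition 4.1 with $k=0$ and a pair from Lemma 5.1. By (ii), $Qb(s)=O(s^{d+1})$. Then (12) contradicts (i). □

We now return to problem (SDSIP).

**Corollary 5.1** *Let $0<\alpha\le1$, let $m$ and $D$ be as in Theorem 5.2, and let $n\ge3$.*

*(i) If a system (1) with $\alpha$-Hölder data on a compact set $B\subset\mathbb R^k$ is a lift of $P_{m,D}$, then $k\ge\alpha m$. In particular, Lipschitz data need $m$ parameters.*

*(ii) $P_{m,D}$ is an affine image of the feasible set of a problem (SDSIP) that has $\alpha$-Hölder data and yields uniform duality if and only if $\alpha\le1/m$.*

*(iii) $S^n_+$ has a lift by scalar inequalities with $\alpha$-Hölder data on a compact subset of $\mathbb R$ if and only if $\alpha\le1/(n-1)$.*

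*Proof.* An $\alpha$-Hölder image of a subset of $\mathbb R^k$ has dimension at most $k/\alpha$. Together with Theorems 5.1 and 5.2, this gives (i) and the necessity in (ii) and (iii).

For every $m$ there is a $(1/m)$-Hölder map of $[0,1]$ onto $[0,1]^m$ [14]. For (ii), compose the constraints of Example 1.1 with this map, and write each coefficient of $f$ as a difference of two diagonal entries of $X$. For (iii), use Example 1.2 with $r=1$, noting that the unit sphere of $\mathbb R^n$ is a Lipschitz image of $[0,1]^{n-1}$. Both systems are compact and have Slater points, so Lemma 2.1 applies. □

**Example 1.1 (continued)** No problem (SDSIP) with Lipschitz data and uniform duality can model the sextics that are nonnegative on $[0,1]^3$, however large its matrix variable is. The best possible Hölder exponent is $1/3$, the one given by a Peano curve.

**Remark 5.1** Theorem 5.2 does not cover the two smallest cases of Scheiderer's theorem, sextics in two variables and quartics in three. In those cases the forms of Lemma 5.1 give polynomials with isolated zeros, whereas Lemma 4.1 needs lines of zeros. We do not know the index dimension of these two cones. Theorem 3.1 shows that isolated contact alone does not prevent the dimension from dropping.

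## References

[1] Averkov, G. (2019), Optimal Size of Linear Matrix Inequalities in Semidefinite Approaches to Polynomial Optimization, *SIAM Journal on Applied Algebra and Geometry* 3, 128-151.

[2] Bodirsky, M., Kummer, M. and Thom, A. (2022), Spectrahedral Shadows and Completely Positive Maps on Real Closed Fields, arXiv:2206.06312.

[3] Duffin, R. J., Jeroslow, R. G. and Karlovitz, L. A. (1983), Duality in Semi-Infinite Linear Programming, in *Semi-Infinite Programming and Applications*, Springer, 50-62.

[4] Fawzi, H. (2019), On Representing the Positive Semidefinite Cone Using the Second-Order Cone, *Mathematical Programming* 175, 109-118.

[5] Fawzi, H. (2021), The Set of Separable States Has No Finite Semidefinite Representation Except in Dimension 3×2, *Communications in Mathematical Physics* 386, 1319-1335.

[6] Goberna, M. A. and López, M. A. (1998), *Linear Semi-Infinite Optimization*, Wiley.

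[7] Gouveia, J., Parrilo, P. A. and Thomas, R. R. (2013), Lifts of Convex Sets and Cone Factorizations, *Mathematics of Operations Research* 38, 248-264.

[8] Járai, A. (2005), *Regularity Properties of Functional Equations in Several Variables*, Springer.

[9] Kechris, A. S. (1995), *Classical Descriptive Set Theory*, Springer.

[10] Kolmogorov, A. N. (1957), On the Representation of Continuous Functions of Many Variables by Superposition of Continuous Functions of One Variable and Addition, *Doklady Akademii Nauk SSSR* 114, 953-956.

[11] Lax, A. and Lax, P. D. (1978), On Sums of Squares, *Linear Algebra and Its Applications* 20, 71-75.

[12] Li, G. and Shu, K. (2026), Bounds on the Semidefinite Programming Complexity of the Euclidean Ball, arXiv:2609.21089.

[13] Li, S. J., Yang, X. Q. and Teo, K. L. (2003), Duality for Semi-Definite and Semi-Infinite Programming, *Optimization* 52, 507-528.

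[14] Milne, S. C. (1980), Peano Curves and Smoothness of Functions, *Advances in Mathematics* 35, 129-157.

[15] Nash, J. (1954), $C^1$ Isometric Imbeddings, *Annals of Mathematics* 60, 383-396.

[16] Natterer, F. (1986), *The Mathematics of Computerized Tomography*, Teubner and Wiley.

[17] Robinson, R. M. (1973), Some Definite Polynomials Which Are Not Sums of Squares of Real Polynomials, in *Selected Questions of Algebra and Logic*, Nauka, Novosibirsk, 264-282.

[18] Saunderson, J. (2020), Limitations on the Expressive Power of Convex Cones without Long Chains of Faces, *SIAM Journal on Optimization* 30, 1033-1047.

[19] Scheiderer, C. (2018), Spectrahedral Shadows, *SIAM Journal on Applied Algebra and Geometry* 2, 26-44.

[20] Tao, T. (2006), *Nonlinear Dispersive Equations: Local and Global Analysis*, American Mathematical Society.

[21] Timorin, V. (2011), Planarizations and Maps Taking Lines to Linear Webs of Conics, arXiv:1108.1612.
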